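# Asymptotic Equipartition for Quantum Channels: the Second-Order Term Need Not Be Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** For quantum states, the second-order term in the Asymptotic Equipartition Property (AEP) and in Stein's lemma is Gaussian. We show that this fails for quantum channels. We construct pairs of channels from $M_5$ to $M_{10}$, with finite and additive relative entropy, for which the Gaussian expansion holds at every type I error above some $\varepsilon_0<1/2$ but not at small errors. Within this family the discrepancy can be an arbitrarily large factor.

The order of the term is nevertheless universal. Suppose two channels between von Neumann algebras with separable preduals have a finite sandwiched Rényi divergence (with reference system) of some order greater than one. Then their AEP holds with remainder $O(\sqrt n)$ and dimension-free constants.

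Finally, we give a pair with qubit input for which parallel strategies obey the Gaussian law at every error, while sequential strategies at least halve the effective variance as the error tends to zero.

## 1. Introduction

For two states on a finite-dimensional system, the hypothesis testing relative entropy satisfies
$$D_H^\varepsilon(\rho^{\otimes n}\|\sigma^{\otimes n})=nD(\rho\|\sigma)+\sqrt{nV(\rho\|\sigma)}\,\mathsf G^{-1}(\varepsilon)+O(\log n).\tag{1.1}$$
Here $\mathsf G$ is the standard normal distribution function and $V$ is the (centered) relative entropy variance. This is due to Strassen [19] in the classical case, and to Li [13] and Tomamichel and Hayashi [20] in the quantum case. Under moment assumptions it holds on von Neumann algebras [14], and Fawzi, Gao and Rahaman [7] deduced the corresponding AEP for the smooth max relative entropy.

For two channels $\Phi,\Psi$, one optimizes over inputs entangled with a reference system. Write
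$$H_n(\varepsilon)=D_H^{\varepsilon,\mathrm{ref}}(\Phi^{\otimes n}\|\Psi^{\otimes n}),\qquad D^{\mathrm{reg}}=\lim_n\tfrac1nD^{\mathrm{ref}}(\Phi^{\otimes n}\|\Psi^{\otimes n}).$$
By [7, Lemma 3.5], for $0<\delta<\varepsilon<1$,
$$H_n(\varepsilon-\delta)-\log\tfrac4{\delta^2}\le D_{\max}^{\sqrt{1-\varepsilon},\mathrm{ref}}(\Phi^{\otimes n}\|\Psi^{\otimes n})\le H_n(\varepsilon)+\log\tfrac1\varepsilon .\tag{1.2}$$
The channel AEP and the channel Stein lemma are therefore the same problem at order $\sqrt n$.

It is proved in [7] that the remainder in the channel AEP is $O(\sqrt n)$ when $\Psi$ is a replacer channel and some Rényi divergence of order above one is finite. This extends a finite-dimensional result of [4]. The second-order term is left open there, even in finite dimensions.

The first-order statement for all finite-dimensional pairs has since been proved in [8, 17, 22, 24]. Xu and Fang [23] obtained rates of convergence for the regularization when $\Psi$ has a positive definite Choi matrix. At second order, Berta and Cheng [2] proved a Gaussian expansion for testing a finite-dimensional channel against the best replacer channel. These results and (1.1) suggest that every finite-dimensional pair with finite relative entropy satisfies
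$$H_n(\varepsilon)=nD^{\mathrm{reg}}+\sqrt{nV_\varepsilon}\,\mathsf G^{-1}(\varepsilon)+o(\sqrt n),\tag{1.3}$$
where $V_\varepsilon$ takes one value for $\varepsilon<1/2$ and possibly another for $\varepsilon\ge1/2$. We show that this is false.

### 1.1. Our results

We first remove the replacer assumption from the channel AEP of [7], keeping its finiteness hypothesis and its remainder. Let $H_n^{\mathrm{seq}}(\varepsilon)\ge H_n(\varepsilon)$ be the analogue of $H_n(\varepsilon)$ for sequential, or adaptive, strategies.

**Theorem 1.1** ($D_{\max}$ AEP for pairs of channels). *Let $\mathcal M,\mathcal N$ be von Neumann algebras with separable preduals. Let $\Phi,\Psi:\mathcal M_*\to\mathcal N_*$ be channels with $D^{\mathrm{ref}}_{\alpha_0}(\Phi\|\Psi)\le K<\infty$ for some $\alpha_0\in(1,\infty)$. Then for all $\varepsilon\in(0,1)$ and $n\ge1$,*
$$nD^{\mathrm{reg}}-C\sqrt n\le H_n(\varepsilon)\le H_n^{\mathrm{seq}}(\varepsilon)\le nD^{\mathrm{reg}}+C\sqrt n,$$
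*where $C$ depends only on $\alpha_0,K,\varepsilon$. In particular, $D_{\max}^{\varepsilon,\mathrm{ref}}(\Phi^{\otimes n}\|\Psi^{\otimes n})=nD^{\mathrm{reg}}+O(\sqrt n)$.*

Our main result is that the coefficient of $\sqrt n$ need not be a Gaussian quantile.

**Theorem 1.2** (Failure of the Gaussian law). *Let $0<\kappa\le1/100$. There are channels $\Phi,\Psi:M_5\to M_{10}$, with $\Phi$ isometric and $D^{\mathrm{ref}}_{\max}(\Phi\|\Psi)<\infty$, with the following properties. The relative entropy is additive, $D^{\mathrm{reg}}=D^{\mathrm{ref}}(\Phi\|\Psi)=:D$, and it is attained by an input with variance $V=4\kappa$. Moreover:*

*i) There is $\varepsilon_0<1/2$ such that, for every $\varepsilon\in(\varepsilon_0,1)$,*
$$H_n(\varepsilon)=nD+\sqrt{nV}\,\mathsf G^{-1}(\varepsilon)+o(\sqrt n).$$

*ii) For every $\varepsilon\in(0,1)$ and all sufficiently large $n$,*
$$H_n(\varepsilon)\ge nD-10\,\kappa^{1/4}\sqrt{nV\log(4/\varepsilon)} .$$

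Part i) forces $V_\varepsilon=V$ on both sides of $1/2$ in (1.3). For any prescribed $\varepsilon<1/2$, part ii) contradicts this value once $\kappa$ is small. So no choice of variances makes (1.3) true. The example also shows that correlating the inputs can improve the second-order term when it does not improve the first.

Our last result concerns sequential strategies. In classical channel coding, feedback improves the second-order term only if the optimal inputs have different variances [21]. For quantum channel discrimination, adaptivity gives no first-order advantage in Stein's lemma [6], although it helps in other regimes [10, 16].

**Theorem 1.3** (Sequential applications of channels). *There are channels $\Phi,\Psi:M_2\to M_4$ such that, with $D=\log15$ and $V=4$, for every $\varepsilon\in(0,1)$,*
$$H_n(\varepsilon)=nD+\sqrt{nV}\,\mathsf G^{-1}(\varepsilon)+o(\sqrt n),\qquad H_n^{\mathrm{seq}}(\varepsilon)\ge nD-\sqrt{nV\log(5/\varepsilon)}-o(\sqrt n).$$

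Since $\mathsf G^{-1}(\varepsilon)^2\sim2\log(1/\varepsilon)$, the sequential bound corresponds to variance $V/2$ as $\varepsilon\to0$.

In both examples $\Psi$ has a singular Choi matrix. We do not determine the exact second-order term at small $\varepsilon$ in Theorem 1.2, nor the exact sequential term in Theorem 1.3.

The proofs of the first two theorems approximate a Stinespring isometry of $\Phi^{\otimes n}$ by operators dominated by $\Psi^{\otimes n}$, following Gour [9] and [8, 22]. For Theorem 1.1 we combine this with complex interpolation and the Schwarz–Pick inequality. For Theorem 1.2 we choose channels whose inputs act on the approximants as *complex* measures. The variance of such a measure can vary holomorphically, and the maximum principle transfers a small variance to the optimal testing problem. This uses the fact that the products $\Phi_i^*\Psi_j$ of Kraus operators need not span a self-adjoint space. The same space governs perfect distinguishability [5].

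## 2. Preliminary on channels between von Neumann algebras

Logarithms are natural, and all von Neumann algebras have separable preduals.

### 2.1. Channel divergences

Recall that
$$D_H^\varepsilon(\rho\|\sigma)=-\log\inf\{\sigma(T):0\le T\le1,\ \rho(T)\ge1-\varepsilon\}.$$
We write $D_\alpha$ for the sandwiched Rényi divergence. For any divergence $\mathbb D$, let $\mathbb D^{\mathrm{ref}}(\Phi\|\Psi)$ be the supremum of $\mathbb D(\mathrm{id}\otimes\Phi(\omega)\|\mathrm{id}\otimes\Psi(\omega))$ over reference algebras $\mathcal R$ and normal states $\omega$ on $\mathcal R\bar\otimes\mathcal M$. Its regularization is $\mathbb D^{\mathrm{reg}}$.

A sequential strategy applies arbitrary channels to the output and a memory between successive uses. The number $H_n^{\mathrm{seq}}(\varepsilon)$ is the supremum of $D_H^\varepsilon$ between the two final states. We use two known facts.

* **Chain rule** [7, Theorem 1.3]. For $\alpha>1$,
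$$D_\alpha(\mathrm{id}\otimes\Phi(\rho)\|\mathrm{id}\otimes\Psi(\sigma))\le D_\alpha(\rho\|\sigma)+D_\alpha^{\mathrm{reg}}.$$
With data processing, this gives
$$H_n^{\mathrm{seq}}(\varepsilon)\le nD_\alpha^{\mathrm{reg}}+\tfrac\alpha{\alpha-1}\log\tfrac1{1-\varepsilon}.\tag{2.1}$$

* **Araki–Masuda norms** [3]. Put $\theta=1-1/\alpha$. In any normal representation there is a lower semicontinuous, possibly infinite norm $\|\cdot\|_{2\alpha,\sigma}$ such that $D_\alpha(\omega_\xi\|\sigma)=\frac2\theta\log\|\xi\|_{2\alpha,\sigma}$ for unit vectors $\xi$. Since $D_\alpha\le D_{\max}$,
$$\omega_\xi\le c^2\sigma\quad\Longrightarrow\quad\|\xi\|_{2\alpha,\sigma}\le\|\xi\|^{1-\theta}c^\theta.\tag{2.2}$$

### 2.2. Stinespring approximation

Let $\mathcal M\subset B(\mathcal H)$. Taking a direct sum of dilations, write $\Phi^*=U^*\pi(\cdot)U$ and $\Psi^*=W^*\pi(\cdot)W$, with one normal representation $\pi$ and isometries $U,W$. Set $\mathcal E=\pi(\mathcal N)'$.

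By purification and data processing, it suffices to use vector inputs $\psi\in\ell_2\otimes\mathcal H$. The outputs $\rho,\sigma$ are then the vector states of $U\psi,W\psi$ on $B(\ell_2)\bar\otimes\pi(\mathcal N)$, whose commutant is $1\otimes\mathcal E$. Define
$$\Delta_n(a)=\min\{\|U^{\otimes n}-xW^{\otimes n}\|:\ x\in\mathcal E^{\bar\otimes n},\ \|x\|\le e^{a/2}\}\le1 .$$
The next lemma is the von Neumann algebra form of Gour's approximation [9]; see also [22, Lemma 2].

**Lemma 2.1.** *We have $\Delta_n(a)^2\le\sup[\rho(T)-e^a\sigma(T)]$, with the supremum over $n$-copy inputs and tests. Furthermore:*

*i) if $\Delta_n(a)^2>1-\varepsilon$, then $H_n(\varepsilon)\ge a$;*

*ii) if $\Delta_n(a)^2<1-\varepsilon$, then $H_n(\varepsilon)\le a-2\log(\sqrt{1-\varepsilon}-\Delta_n(a))$.*

*Proof.* We may take $n=1$. Fix $\psi$, let $\omega=(\rho-e^a\sigma)_+$, and let $\zeta$ be the GNS vector of $\omega$. Since $\rho\le e^a\sigma+\omega$, the map $b(e^{a/2}W\psi\oplus\zeta)\mapsto bU\psi$ extends to a contractive intertwiner. Hence there is $x\in\mathcal E$ with $\|x\|\le e^{a/2}$ and
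$$\|(U-xW)\psi\|^2\le\omega(1)=\max_T[\rho(T)-e^a\sigma(T)].$$
The left side is convex and weak$^*$ lower semicontinuous in $x$. It is affine and continuous in the reduced density of $\psi$ on $\mathcal H$. Sion's minimax theorem gives the first assertion, and i) follows.

For ii), the triangle inequality gives $\sqrt{\rho(T)}\le\Delta_1(a)+e^{a/2}\sqrt{\sigma(T)}$. ∎

### 2.3. Complex interpolation

Let $\mathcal X_1=\mathcal EW$, with $\|X\|_1=\inf\{\|x\|:X=xW\}$. Let $\mathcal X_0$ be its closure in the operator norm $\|\cdot\|_0\le\|\cdot\|_1$. Write $\|\cdot\|_\theta$ for the norm of $\mathcal X_\theta=[\mathcal X_0,\mathcal X_1]_\theta$. Thus $\|X\|_\theta$ is the infimum of $\max_{j=0,1}\sup_t\|F(j+it)\|_j$ over admissible holomorphic functions on the strip $0\le\operatorname{Re}z\le1$ with $F(\theta)=X$.

We use the following standard facts [1, Chapter 4].

**(I1)** The space $\mathcal X_1$ is dense in $\mathcal X_\theta$, and $[\mathcal X_0,\mathcal X_{\theta'}]_{\theta/\theta'}=\mathcal X_\theta$ isometrically. The function $\theta\mapsto\log\|X\|_\theta$ is convex and nondecreasing.

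**(I2)** For $t>0$, $\inf_{Y\in\mathcal X_1}(\|X-Y\|_0+t\|Y\|_1)\le t^\theta\|X\|_\theta$.

**(I3)** For $X\in\mathcal X_1$, the functions $F$ may be taken bounded, continuous and holomorphic with values in $\mathcal X_1$ [18, Lemma 2.5].

**(I4)** For $X\in\mathcal X_1$, $\|X\|_\theta=\sup|Z(\theta)(X)|$. The supremum is over bounded continuous holomorphic $\mathcal X_1^*$-valued functions satisfying $|Z(j+it)(Y)|\le\|Y\|_j$ for $j=0,1$.

Fact (I4) is Calderón's duality theorem, with the derivative in the upper method replaced by vertical difference quotients.

**Lemma 2.2.** *For two channels $\Psi,\Psi'$, and the couple associated with $\Psi\otimes\Psi'$, we have $\|X\otimes X'\|_\theta=\|X\|_\theta\|X'\|_\theta$.*

*Proof.* Bilinear interpolation gives "$\le$". For the reverse inequality we may assume, by density, that $X\in\mathcal X_1$ and $X'\in\mathcal X_1'$.

For $Z\in\mathcal X_1^*$ and $Y=y(W\otimes W')$, define the slice $Z[Y]=y'W'$ by
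$$\langle\zeta,y'\zeta'\rangle=Z\big((1\otimes\langle\zeta|)\,y\,(1\otimes|\zeta'\rangle)W\big).$$
Then $y'$ commutes with $\pi'(\mathcal N')$, and $\|y'\|\le\|Z\|\|y\|$. Also
$$\langle\zeta,Z[Y]\xi\rangle=Z\big((1\otimes\langle\zeta|)Y(1\otimes|\xi\rangle)\big).$$
So for either $j$, if $Z$ is contractive for $\|\cdot\|_j$, then $\|Z[Y]\|_j\le\|Y\|_j$.

Take $F$ for $X\otimes X'$ as in (I3), and $Z$ as in (I4). The function $Z(z)[F(z)]$ has boundary norms at most those of $F$, and its value at $\theta$ is $Z(\theta)(X)X'$. Optimizing over $F$ and $Z$ finishes the proof. ∎

## 3. $D_{\max}$ AEP for pairs of channels

Assume the hypothesis of Theorem 1.1 and put $\Theta=\frac12(1-1/\alpha_0)$.

**Lemma 3.1.** *We have $U\in\mathcal X_\Theta$, and $M:=\|U\|_\Theta$ is bounded in terms of $\alpha_0$ and $K$.*

*Proof.* Suppose a test has $p=\rho(T)>e^a\sigma(T)$. Data processing gives $pe^{(\alpha_0-1)a}\le e^{(\alpha_0-1)K}$. By Lemma 2.1 there are $X_j$, $j\ge0$, with
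$$\|X_j\|_1\le e^j,\qquad\|U-X_j\|_0\le e^{(\alpha_0-1)(K/2-j)}.$$
Since $\Theta<(\alpha_0-1)(1-\Theta)$, the series $X_0+\sum_j(X_{j+1}-X_j)$ converges geometrically in $\mathcal X_\Theta$ by (I1). ∎

As $\|U\|_0=1$, the quotient $\theta^{-1}\log\|U\|_\theta$ decreases to a limit $d\in[0,\Theta^{-1}\log M]$ as $\theta\downarrow0$. The main step is to bound the speed of this convergence.

**Lemma 3.2.** *With $C_0=\pi(1+M)/\Theta^2$, for $0<\theta<\Theta$,*
$$d\theta\le\log\|U\|_\theta\le d\theta+C_0\theta^2 .$$

*Proof.* Only the upper bound needs proof. For small $\eta>0$, choose an admissible $F$ with boundary norms at most one and
$$F(\eta)=cU,\qquad c=e^{-\eta^2}/\|U\|_\eta\le1.$$
On the strip $\theta\le\operatorname{Re}z\le\theta+\Theta$, define
$$\widetilde F(z)=\beta(z)U+(1-\beta(z))\,cF(z),\qquad\beta(z)=\frac{\sin(\pi(2\theta+\eta)/2)}{\sin(\pi(z+\eta)/2)} .$$
Then $\widetilde F(2\theta)=U$. We estimate $\widetilde F$ on the two edges.

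Let $\operatorname{Re}z=\theta$ and let $\xi$ be a unit vector. Put
$$\gamma=1-c\langle U\xi,F(z)\xi\rangle,\qquad\ell=1-c^2\|F(z)\xi\|^2.$$
The function $F(\cdot)\xi$ maps the unit strip into a Hilbert ball. Hence its Pick kernel
$$\frac{1-\langle F(z')\xi,F(z)\xi\rangle}{\sin(\pi(\overline{z'}+z)/2)}$$
is positive semidefinite. Its determinant at the points $\eta,z$ gives
$$|\gamma|^2\le\frac{(1-c^2)\,|\sin(\pi(z+\eta)/2)|^2}{\sin\pi\eta\,\sin\pi\theta}\,\ell .$$
Expanding the norm and completing the square,
$$\|\widetilde F(z)\xi\|^2=1-2\operatorname{Re}\big((1-\beta)\bar\beta\gamma\big)-|1-\beta|^2\ell\le1+\frac{(1-c^2)\sin^2(\pi\theta+\pi\eta/2)}{\sin\pi\eta\,\sin\pi\theta}.$$
As $\eta\to0$, the right side tends to $1+\frac{2d}\pi\sin\pi\theta\le e^{2d\theta}$.

On the edge $\operatorname{Re}z=\theta+\Theta$ we have $\|F(z)\|_\Theta\le1$ and $|\beta(z)|\le\pi(\theta+\eta)/\Theta$. Therefore
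$$\|\widetilde F(z)\|_\Theta\le1+\pi(1+M)(\theta+\eta)/\Theta.$$
Apply reiteration (I1) and the three-lines inequality, in which this edge has weight $\theta/\Theta$. Letting $\eta\to0$ proves the lemma. ∎

*Proof of Theorem 1.1.* **Step 1. Upper bound.** Let $2\theta<\Theta$, $\alpha=1/(1-\theta)$ and $N=\|U\|_{2\theta}^n$. By Lemma 2.2 and (I2), there are $X_j$, $j\ge0$, with
$$\|U^{\otimes n}-X_j\|_0\le2e^{-2\theta j},\qquad\|X_j\|_1\le2N^{1/(2\theta)}e^{(1-2\theta)j}.$$
For an input $\psi$, apply (2.2) to each term of
$$U^{\otimes n}\psi=X_0\psi+\sum_j(X_{j+1}-X_j)\psi,$$
as in [22, Lemma 3]. The $j$th term has Araki–Masuda norm $O(N^{1/2}e^{-\theta j})$. Summing and regularizing,
$$D_\alpha^{\mathrm{reg}}\le\theta^{-1}\log\|U\|_{2\theta}\le2d+4C_0\theta .$$
In particular $D^{\mathrm{reg}}\le2d$. Taking $\theta=\Theta/(4\sqrt n)$ in (2.1) gives $H_n^{\mathrm{seq}}(\varepsilon)\le2nd+C\sqrt n$.

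**Step 2. Lower bound.** As $H_n\ge0$, we may assume $\theta_1=n^{-1/2}<\Theta$. For $b>1$ set $a=2nd-2b\sqrt n$. Let $X=xW^{\otimes n}$ attain $\Delta_n(a)$, and put $Y=U^{\otimes n}-X$.

Since $\|X\|_0\le2$, we have $e^{-nd\theta}\|X\|_\theta\le2e^{-\theta b\sqrt n}$. Lemmas 2.2 and 3.2 then give, for $0<\lambda<1$,
$$e^{-nd\theta_1}\|Y\|_{\theta_1}\le e^{C_0}+2,\qquad e^{-nd\lambda\theta_1}\|Y\|_{\lambda\theta_1}\ge1-2e^{-\lambda b}.$$
By logarithmic convexity,
$$1-2e^{-\lambda b}\le\Delta_n(a)^{1-\lambda}(e^{C_0}+2)^\lambda .$$
Take $\lambda=b^{-1/2}$, with $b$ large in terms of $C_0$ and $\varepsilon$. Then $\Delta_n(a)^2>1-\varepsilon$, so $H_n(\varepsilon)\ge2nd-2b\sqrt n$.

**Step 3. The rate.** Data processing gives $D(\rho\|\sigma)\ge(1-\varepsilon)D_H^\varepsilon(\rho\|\sigma)-\log2$. Step 2 with $\varepsilon\to0$ therefore shows $D^{\mathrm{reg}}\ge2d$. Thus $D^{\mathrm{reg}}=2d$. The statement for $D_{\max}^\varepsilon$ follows from (1.2). ∎

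## 4. Failure of the Gaussian second-order AEP

### 4.1. The channels

Fix $0<\kappa\le1/100$. Unspecified constants in this section may depend on $\kappa$.

For $u\in\mathbb C$, let $m_u$ be the complex measure on $\{-1,0,1\}$ with weights
$$m_u=(u/2,\ 1-u,\ u/2).$$
It has mass $1$, mean $0$ and second moment $u$. Put $\mu=m_\kappa$ and $u_\pm=2\kappa^2\pm i\kappa$. Since $\operatorname{Re}u_\pm>|u_\pm|^2$, there is $c_1>0$ with
$$|1-u_\pm(1-\cos t)|\le1-c_1t^2,\qquad|t|\le\pi.\tag{4.1}$$

For a function $\phi$ on $\{-1,0,1\}$, define five vectors
$$J_0\phi=\phi\in L_2(\mu),\quad J_1\phi=\phi\in L_2(m_{1/2}),\quad J_2\phi=\phi(-1)\in\mathbb C,\quad J_\pm\phi=m_{u_\pm}(\phi)\in\mathbb C.$$
The direct sum of the five target spaces is $\mathbb C^9$. Let $J(\phi):\mathbb C^5\to\mathbb C^9$ send the basis vector $|i\rangle$, $i\in\{0,1,2,+,-\}$, to $J_i\phi$.

With $c=50/\kappa$, set
$$U=J(1),\qquad W_s=\big(c\,\mu(s)e^{2s}\big)^{-1/2}J(1_{\{s\}}),\quad s=-1,0,1.$$
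Then $U$ is an isometry, and $\sum_sW_s^*W_s\le6e^2/(c\kappa)\le1$. Adjoin one more output vector $|\perp\rangle$ and define
$$\Phi(\omega)=U\omega U^*,\qquad\Psi(\omega)=\sum_sW_s\omega W_s^*+\operatorname{tr}\Big[\Big(1-\sum_sW_s^*W_s\Big)\omega\Big]|\perp\rangle\langle\perp| .\tag{4.2}$$
Since $U$ is a linear combination of the $W_s$, we have $D_{\max}^{\mathrm{ref}}(\Phi\|\Psi)<\infty$.

On the input $|0\rangle$, the output of $\Phi$ is the unit vector $1\in L_2(\mu)$. The output of $\Psi$ acts on this summand as multiplication by $e^{-2s}/c$. This input therefore has relative entropy $D=\log c$ and variance $V=4\kappa$.

For a function $\phi$ on $\{-1,0,1\}^n$, write $S=s_1+\dots+s_n$ and
$$\|\phi\|_0=\max_{i_1,\dots,i_n}\|(J_{i_1}\otimes\dots\otimes J_{i_n})\phi\|,\qquad\|\phi\|_1^2=c^n\,\mathbb E_{\mu^{\otimes n}}\big[e^{2S}|\phi|^2\big].$$
The first is the operator norm of $J^{\otimes n}(\phi)$. The second is the Euclidean norm of its coefficients in terms of the operators $W_{s_1}\otimes\dots\otimes W_{s_n}$.

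In the definition of $\Delta_n$, project the output onto $(\mathbb C^9)^{\otimes n}$ and the environment onto the single environment vector of $\Phi^{\otimes n}$. This does not increase the error, so
$$\Delta_n(nD+2k)=\min\{\|1-\phi\|_0:\ \|\phi\|_1\le c^{n/2}e^k\}.\tag{4.3}$$

### 4.2. The Gaussian range

Write $\mathsf Q=1-\mathsf G$, extended to an entire function.

**Proposition 4.1.** *There is $x_0>0$ such that, for every $x>-x_0$, some sequence $a_n=nD+2x\sqrt n+O(1)$ satisfies*
$$\limsup_n\Delta_n(a_n)^2\le\mathsf Q(x/\sqrt\kappa).$$

*Proof.* Constants in Steps 1 and 2 may also depend on $x$.

**Step 1. The approximant.** Put $k=\lfloor x\sqrt n\rfloor$ and $\vartheta=\max(x,0)/(2\kappa)$. Define
$$f_z(s)=e^{-zs}\Big(1+\frac\vartheta{\sqrt n}(s^2-\kappa)\sinh z\Big),\qquad\phi=\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{kz}}{1-e^{-z}}\,f_z^{\otimes n}\,dt,\quad z=1+it.$$
Because $\mu(s^2-\kappa)=0$, we have $\|f_{1+it}\|_1^2=c(1+O(1/n))$. Hence $\|\phi\|_1\le Cc^{n/2}e^k$.

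The integrand is $2\pi i$-periodic and has residue $1$ at $z=0$. So $\phi-1$ is the same integral taken over $z=-n^{-1/2}+it$. By (4.3), it remains to bound $\limsup\Gamma_n$ for an arbitrary sequence of input strings $(i_1,\dots,i_n)$, where
$$\Gamma_n=\frac1{4\pi^2}\iint\frac{e^{k(\bar z+z')}}{(1-e^{-\bar z})(1-e^{-z'})}\prod_{j=1}^n\langle J_{i_j}f_z,J_{i_j}f_{z'}\rangle\,dt\,dt'.\tag{4.4}$$

**Step 2. The limit.** Let $n_i$ count the letter $i$ in the string. Passing to a subsequence, assume $n_i/n\to\tau_i$ and $n_2/\sqrt n\to h\in[0,\infty]$.

Let $\varrho=\operatorname{dist}(t-t',2\pi\mathbb Z)$. For $i=0,1$, with $u_0=\kappa$ and $u_1=1/2$,
$$\langle J_if_z,J_if_{z'}\rangle=1-u_i(1-\cos\varrho)+O(\varrho n^{-1/2}+n^{-1}).$$
By (4.1), $|J_\pm f_z|\le1-c_1t^2+O(|t|n^{-1/2}+n^{-1})$. Since $\operatorname{Re}\sinh z=O(n^{-1/2})$, also $|J_2f_z|\le\exp(-n^{-1/2}+O(n^{-1}))$.

Thus the integrand in (4.4) is bounded by
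$$\frac C{|z||z'|}\exp\big(-2n_2/\sqrt n-c_2(n-n_2)\varrho^2\big)$$
for some $c_2>0$. If $h=\infty$, this gives $\Gamma_n\to0$. Indeed, the integral is $O(e^{-\sqrt n}\log^2n)$ when $n_2\ge n/2$, and $O(e^{-2n_2/\sqrt n})$ otherwise.

Suppose $h<\infty$, so that $\tau_2=0$. Set
$$w=\kappa\tau_0+\tfrac12\tau_1,\qquad u=w+\tau_+u_++\tau_-u_-,\qquad X=x+h+\vartheta(u-\kappa).$$
Substitute $z=\zeta/\sqrt n$. The region $|t-t'|>\pi$ contributes $o(1)$. On the rest, Taylor expansion and dominated convergence give
$$\Gamma_n\to\Gamma=\frac1{4\pi^2}\iint_{\operatorname{Re}\zeta=\operatorname{Re}\zeta'=-1}\frac{\exp\big(\frac12\bar u\bar\zeta^2+w\bar\zeta\zeta'+\frac12u\zeta'^2+\bar X\bar\zeta+X\zeta'\big)}{\bar\zeta\zeta'}\,|d\zeta|\,|d\zeta'| .$$

Regard the last integral as a function of $w$, with $u$ and $X$ fixed. At $w=0$ it factors and equals $|\mathsf Q(X/\sqrt u)|^2$. Its derivative in $w$ is a Gaussian integral. Write
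$$X/\sqrt u=a+ib,\qquad\varphi=\arg u\in(-\tfrac\pi2,\tfrac\pi2),\qquad r_0=w/|u|\le\cos\varphi.$$
Evaluating the Gaussian integral yields
$$\Gamma=|\mathsf Q(a+ib)|^2+\frac1{2\pi}\int_0^{r_0}\exp\Big(-\frac{a^2}{1+r}+\frac{b^2}{1-r}\Big)\frac{dr}{\sqrt{1-r^2}} .\tag{4.5}$$
The case $r_0=1$, in which $b=0$, follows by continuity. For $b=0$, (4.5) is Plackett's formula [15] for $\Pr(N_1>a,N_2>a)$, where $N_1,N_2$ are standard normal with correlation $r_0$.

**Step 3. The case $x\ge0$.** Here $a+ib=Ae^{-i\varphi/2}+Be^{i\varphi/2}$, with
$$A=\frac{h+x/2}{\sqrt{|u|}},\qquad B=\frac{x\sqrt{|u|}}{2\kappa},\qquad4AB\ge\frac{x^2}\kappa .$$
Put $y=x\kappa^{-1/2}\cos(\varphi/2)$, so that $a\ge y$. For $0\le r<\cos\varphi$ we have $\frac{\sin^2(\varphi/2)}{1-r}\le\frac{\cos^2(\varphi/2)}{1+r}$. The exponent in (4.5) is therefore at most $-y^2/(1+r)$. At $r=0$ this says $a^2-b^2\ge y^2$.

The identity
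$$\mathsf Q(v)=\frac{e^{-v^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-vt-t^2/2}dt$$
now gives $|\mathsf Q(a+ib)|\le\mathsf Q(y)$. Hence, for normal variables with correlation $\cos\varphi$,
$$\Gamma\le\Pr(N_1>y,N_2>y)\le\Pr(N_1+N_2>2y)=\mathsf Q(x/\sqrt\kappa).$$

**Step 4. The case of small negative $x$.** Now $X=x+h$. If $X\ge0$, the argument of Step 3 with $A=X/\sqrt{|u|}$ and $B=y=0$ gives $\Gamma\le1/2$, which suffices.

Otherwise $a+ib=-pe^{-i\varphi/2}$ with $0<p\le|x|/\sqrt{\operatorname{Re}u}$. Put $\lambda=\tau_++\tau_-$ and $\delta=1-r_0$. We have
$$\kappa(1-\lambda)+2\kappa^2\lambda\le\operatorname{Re}u\le1,\qquad\delta\ge2\kappa^2\lambda,\qquad\delta\ge1-\cos\varphi.$$
In particular $p\le|x|/\sqrt\kappa+C|x|\delta$, which is at most $1$ for small $|x|$.

We compare (4.5) with its value $\mathsf G(p)$ at $\varphi=0$, $r_0=1$. There are three differences.

* The first term of (4.5) is smooth in $(p,\varphi)$, even in $\varphi$, and constant when $p=0$. So it is at most $\mathsf G(p)^2+Cp\delta$.
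* The exponent equals $-\frac{p^2}{1+r}+p^2\frac{1-\cos\varphi}{1-r^2}$. Its second summand increases the integral by at most $Cp^2\delta\int_0^{1-\delta}(1-r)^{-3/2}dr\le C'p^2\sqrt\delta$.
* Omitting the interval $[1-\delta,1]$ decreases the integral by at least $c_3\sqrt\delta$, for some $c_3>0$.

Altogether,
$$\Gamma\le\mathsf G(|x|/\sqrt\kappa)+(C|x|-c_3)\sqrt\delta,$$
with constants independent of $x$ and of the input strings. For $|x|$ small this is at most $\mathsf Q(x/\sqrt\kappa)$. ∎

### 4.3. Small errors

For a complex measure $R$ on $\{-1,0,1\}$, let $\|R\|_{0*}$ and $\|R\|_{1*}$ be the dual norms. They satisfy
$$|R^{\otimes n}(\phi)|\le\|R\|_{j*}^n\,\|\phi\|_j,\qquad j=0,1.\tag{4.6}$$
For $j=1$ this is the Cauchy–Schwarz inequality. For $j=0$, use Hahn–Banach to write $R=\sum_i\langle\zeta_i,J_i\,\cdot\,\rangle$ with $\sum_i\|\zeta_i\|=\|R\|_{0*}$, and expand the tensor power.

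We now construct a holomorphic family of measures. Its second moment is close to $\kappa$ on most of the strip, but is of order $\kappa^{3/2}$ near the origin.

Let $\eta=\sqrt\kappa$, so that $10\kappa\le\eta\le1/10$. Let $\nu$ be the signed measure $\nu(s)=s/2$. For small $\theta>0$ and $0\le\operatorname{Re}z\le1$, put
$$\chi(z)=(1+\eta z/\theta)^{-2},\qquad u(z)=\kappa\big(1-(1-2\eta)\chi(z)\big),\qquad y=-u(\theta)\tanh\theta,$$
$$Z(z)=e^{zs}\big(m_{u(z)}+y\nu\big).$$
Then $3\kappa\eta\le u(\theta)\le4\kappa\eta$ and $|y|\le4\kappa\eta\theta$. Also $|\chi|\le1$, and
$$t\operatorname{Im}u(it)\ge0,\qquad\int_{\mathbb R}|\chi(it)|\,dt=\pi\theta/\eta .\tag{4.7}$$

**Lemma 4.2.** *As $\theta\to0$, uniformly in $t$,*
$$\begin{aligned}
\log\|Z(it)\|_{0*}&\le16\kappa\eta\theta^2+3\kappa^2t^2|\chi(it)|&&(|t|\le\kappa),\\
\log\|Z(it)\|_{0*}&\le O(\theta^2)&&(|t|>\kappa),\\
\log\|Z(1+it)\|_{1*}&\le-\tfrac12\log c+O(\theta^2).
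\end{aligned}$$

*Proof.* Let $\tau$ be a probability vector on the five inputs with $w=\kappa\tau_0+\tau_1/2>0$, and let $\beta\in\mathbb C$. Consider
$$R=e^{its}\big(\tau_0\mu+\tau_1m_{1/2}+\tau_2\delta_{-1}+\beta\nu\big)+\tau_+m_{u_+}+\tau_-m_{u_-}.$$
We have $\beta\nu=(\beta s/w)(\tau_0\mu+\tau_1m_{1/2})$. The Cauchy–Schwarz inequality for the seminorm $(\sum_i\tau_i\|J_i\phi\|^2)^{1/2}\le\|\phi\|_0$ therefore gives
$$\|R\|_{0*}^2\le1+|\beta|^2/w .\tag{4.8}$$

If $|z|\ge\kappa$, then $u(z)-\kappa=O(\theta^2)$. The second assertion follows from (4.8) with $\tau_0=1$ and $\beta=y$. For the third, $m_u+y\nu$ has mass one, so
$$c\,\|Z(1+it)\|_{1*}^2=\sum_s\frac{|(m_u+y\nu)(s)|^2}{\mu(s)}=1+\sum_s\frac{|(m_u+y\nu-\mu)(s)|^2}{\mu(s)}=1+O(\theta^2).$$

Now let $|t|\le\kappa$, and abbreviate $u=u(it)$, $\chi=\chi(it)$. We choose $\tau,\beta$ so that $R$ is a multiple of $Z(it)$. With $q=\tau_+u_++\tau_-u_-$, the mass, first moment and second moment of $e^{-its}R$ are
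$$N=1-q(1-\cos t),\qquad\beta-\tau_2-iq\sin t,\qquad w+\tau_2+q\cos t.$$
Put $g=\cos t+u(1-\cos t)$, so that $|g-1|\le\kappa^2$. Then $R=NZ(it)$ exactly when
$$w+\tau_2=u-qg,\qquad\beta=Ny+\tau_2+iq\sin t.\tag{4.9}$$

*Choice of $\tau_\pm$.* Take $\tau_++\tau_-=\lambda:=(1-\eta)|\chi|$, so that $\operatorname{Re}q=2\kappa^2\lambda$. The imaginary part of the first equation in (4.9) requires
$$\operatorname{Im}q=\operatorname{Im}u\;\frac{1-(1-\cos t)\operatorname{Re}q}{\operatorname{Re}g}.$$
This number has modulus at most $\kappa(1-2\eta)|\chi|/(1-\kappa^2)\le\kappa\lambda$. It therefore equals $\kappa(\tau_+-\tau_-)$ for suitable $\tau_\pm\ge0$.

*Choice of $\tau_2$.* Take $\tau_2=\operatorname{Im}q\,\sin t$, which is nonnegative by (4.7). The second equation in (4.9) becomes
$$\beta=Ny+i\operatorname{Re}q\,\sin t.$$

*Choice of $\tau_0,\tau_1$.* The real part of the first equation requires $w=\operatorname{Re}u-\operatorname{Re}(qg)-\tau_2$. Since $|\operatorname{Re}(qg)|+\tau_2\le4\kappa^2|\chi|$ and $\operatorname{Re}u\ge2\kappa\eta$, we get $w\ge\kappa\eta$. Together with $\sum_i\tau_i=1$, this determines $\tau_1$ through
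$$(\tfrac12-\kappa)\tau_1=\kappa\big(\lambda-(1-2\eta)\operatorname{Re}\chi\big)-\operatorname{Re}(qg)-(1-\kappa)\tau_2 .$$
The right side lies between $(\kappa\eta-4\kappa^2)|\chi|\ge0$ and $2\kappa+4\kappa^2$. Hence $0\le\tau_1\le5\kappa$ and $\tau_0\ge\eta-6\kappa>0$. So $\tau$ is a probability vector.

Finally, $1-\frac12t^2\operatorname{Re}q\le|N|\le1$, the upper bound by (4.1). From (4.8),
$$\log\|Z(it)\|_{0*}\le t^2\operatorname{Re}q+\frac{y^2+t^2(\operatorname{Re}q)^2}{\kappa\eta}\le16\kappa\eta\theta^2+3\kappa^2t^2|\chi| .\qquad∎$$

**Proposition 4.3.** *There is $\theta_0>0$ such that, for all $0<\theta<\theta_0$, $n\ge1$ and $k\ge0$,*
$$1-\Delta_n(nD-2k)\le2\exp\big(-\theta k+25\kappa^{3/2}n\theta^2\big).$$

*Proof.* Let $\phi$ attain the minimum in (4.3), with $-k$ in place of $k$. Then $\|\phi\|_0\le2$ and $\|\phi\|_1\le c^{n/2}e^{-k}$.

The choice of $y$ makes $Z(\theta)$ symmetric. Explicitly, $Z(\theta)=\gamma m_{u'}$ with
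$$\gamma=1-u(\theta)\Big(1-\frac1{\cosh\theta}\Big)\ge1-2\kappa\eta\theta^2,\qquad u'=\frac{u(\theta)}{\gamma\cosh\theta}.$$
For small $\theta$, $u'\in[2\kappa^2,1/2]$. Thus $m_{u'}$ is a convex combination of $m_{1/2},m_{u_+},m_{u_-}$, and $\|m_{u'}\|_{0*}\le1$. It has mass one, so (4.6) gives
$$1-\|1-\phi\|_0\le|m_{u'}^{\otimes n}(\phi)|=\gamma^{-n}|Z(\theta)^{\otimes n}(\phi)| .\tag{4.10}$$

The function $z\mapsto Z(z)^{\otimes n}(\phi)$ is bounded and holomorphic on the strip, and continuous up to its boundary. The logarithm of its modulus at $\theta$ is therefore at most the boundary average with respect to harmonic measure.

This measure gives mass $\theta$ to the line $\operatorname{Re}z=1$. On the imaginary axis its density is at most $\theta/(\pi t^2)$, by comparison with the half-plane. Using (4.6), (4.7) and Lemma 4.2,
$$\log|Z(\theta)^{\otimes n}(\phi)|\le\log2-\theta k+n\Big(16\kappa\eta\theta^2+\frac{3\kappa^2\theta^2}\eta+O(\theta^3)\Big).$$
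Since $\kappa\eta=\kappa^2/\eta=\kappa^{3/2}$, combining this with (4.10) proves the claim. ∎

*Proof of Theorem 1.2.* The input $|0\rangle^{\otimes n}$ and (1.1) give the lower bound in i).

For the upper bound, let $\varepsilon_0=\mathsf G(-x_0/\sqrt\kappa)$ and $\varepsilon>\varepsilon_0$. If $x>\sqrt\kappa\,\mathsf G^{-1}(\varepsilon)$, then Proposition 4.1 and Lemma 2.1 ii) give $H_n(\varepsilon)\le nD+2x\sqrt n+O(1)$. Since $V=4\kappa$, this proves i).

Comparing i) with Theorem 1.1 shows $D^{\mathrm{reg}}=D$. As $D\le D^{\mathrm{ref}}(\Phi\|\Psi)\le D^{\mathrm{reg}}$, the relative entropy is additive and $|0\rangle$ is optimal.

For ii), apply Proposition 4.3 with
$$k=10\kappa^{3/4}\sqrt{n\log(4/\varepsilon)},\qquad\theta=\frac k{50\kappa^{3/2}n},$$
which is less than $\theta_0$ for large $n$. This gives $\Delta_n(nD-2k)\ge1-\varepsilon/2>\sqrt{1-\varepsilon}$. By Lemma 2.1 i), $H_n(\varepsilon)\ge nD-2k$, which is ii). ∎

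## 5. Sequential applications of channels

Let $|0\rangle,|1\rangle$ be a basis of $\mathbb C^2$, and let $|+\rangle,|-\rangle,|\star\rangle,|\perp\rangle$ be a basis of $\mathbb C^4$. For $s=\pm1$ define
$$K_{1}=\tfrac1{\sqrt2}|+\rangle\langle0|,\qquad K_{-1}=\tfrac1{\sqrt2}|-\rangle\langle0|+|\star\rangle\langle1|,$$
$$U=K_1+K_{-1},\qquad W_s=\sqrt{2/15}\;e^{-s}K_s .$$
Since $2e^2<15$, formula (4.2) defines channels $\Phi,\Psi:M_2\to M_4$. The input $|0\rangle$ has relative entropy $D=\log15$ and variance $V=4$.

Below, $s_1,s_2,\dots$ are independent uniform signs and $S_j=s_1+\dots+s_j$.

The sequential strategy sends the state expected under $\Phi$ into the optimal input $|0\rangle$. It gives every state orthogonal to that one a small amplitude on the inferior input $|1\rangle$.

*Proof of Theorem 1.3.* **Step 1. Parallel strategies.** Formula (4.3) holds with $c=15$, with $\mu$ uniform on $\{-1,1\}$, and with the two inputs $\phi\mapsto\phi\in L_2(\mu)$ and $\phi\mapsto\phi(-1)$. Taking $\phi=1_{\{S_n\le k\}}$ gives
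$$\Delta_n(nD+2k)^2\le\max_m\Pr(S_{n-m}-m>k)=\Pr(S_n>k).$$
The central limit theorem and Lemma 2.1 give the upper bound on $H_n(\varepsilon)$. The matching lower bound is (1.1).

**Step 2. The sequential strategy.** Fix $x>\sqrt{\log(5/\varepsilon)}$ and put $\beta=x/\sqrt n$. The memory after $j$ uses is $(\mathbb C^4)^{\otimes j}$. Let
$$\xi_j=(U|0\rangle)^{\otimes j},\qquad\Pi_j=1-|\xi_j\rangle\langle\xi_j|.$$
Prepare the next input by the isometry
$$I_jf=(1-\beta\Pi_j)^{1/2}f\otimes|0\rangle+\sqrt\beta\,\Pi_jf\otimes|1\rangle .$$
Under $\Phi$ the state after $j$ uses is $\xi_j$. The operators $T_{j,s}=(1\otimes K_s)I_j$, $s=\pm1$, have orthogonal ranges, and
$$T_{j,s}^*T_{j,s}=\tfrac12(1-s\beta\Pi_j),\qquad\xi_{j+1}=\sum_sT_{j,s}\xi_j.\tag{5.1}$$
For a function $\phi$ of $j$ signs, put
$$\xi_j(\phi)=\sum_{s_1,\dots,s_j}\phi(s_1,\dots,s_j)\,T_{j-1,s_j}\cdots T_{0,s_1}\xi_0.$$
By (5.1), $\langle\xi_j,\xi_j(\phi)\rangle=\mathbb E\phi$.

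For real $k$, let $\mathcal F_j(k)$ consist of the vectors $\xi_j(\phi)$ with $\phi$ supported on $\{S_j\le k\}$. Let $M_j(k)$ be the squared norm of the projection of $\xi_j$ onto $\mathcal F_j(k)$.

The final test uses $k_*=-\beta n$. It projects onto the unit vector $\zeta$ proportional to the component of $\xi_n$ orthogonal to $\mathcal F_n(k_*)$. Its type I error is $M_n(k_*)$.

**Step 3. Type I error.** We have $\mathcal F_{j+1}(k)=\bigoplus_sT_{j,s}\mathcal F_j(k-s)$. For a unit vector $f$ with $|\langle\xi_j,f\rangle|^2=m$, (5.1) gives
$$\frac{|\langle\xi_{j+1},T_{j,s}f\rangle|^2}{\|T_{j,s}f\|^2}=\tfrac12g_s(m),\qquad g_s(m)=\frac m{1-s\beta(1-m)} .$$
For small $\beta$, each $g_s$ is increasing on $[0,5/4]$. Hence
$$M_{j+1}(k)=\tfrac12\sum_sg_s\big(M_j(k-s)\big),\qquad M_0(k)=1_{\{k\ge0\}}.$$

Let $\ell(y)=1/(1+e^{-y})$ and $p=\frac54\ell$. Then $p'=p(1-\ell)$ and $p''=p'(1-2\ell)$. Where $p(y)\le1$, we have $p'\ge p/5$ and $p(1-p)\le p'$. At such points, Taylor expansion gives
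$$\begin{aligned}
\tfrac12\sum_sg_s\big(p(y-2\beta s)\big)&=p+\beta^2\big(2p''-2(1-2p)p'+p(1-p)^2\big)+O(\beta^3p)\\
&\le p+\beta^2p'(\ell+1-p)+O(\beta^3p)\\
&\le p(y+\beta^2+C\beta^3),
\end{aligned}$$
with an absolute constant $C$. Since $M_j\le1$ and $p(\log4)=1$, induction yields
$$M_j(k)\le p\big(2\beta k+\log4+j(\beta^2+C\beta^3)\big).$$
Therefore $M_n(k_*)\le5e^{-x^2(1-C\beta)}<\varepsilon$ for large $n$.

**Step 4. Type II error.** Any branch containing the flag $\perp$ stays orthogonal to $\zeta$. So does each unflagged branch with $S_n\le k_*$. The type II error is therefore at most
$$15^{-n}e^{-2k_*}\sup\big\{\|\xi_n(\phi)\|^2:\ \mathbb E|\phi|^2\le1,\ \operatorname{supp}\phi\subset\{S_n>k_*\}\big\}.$$

For small $\beta$, (5.1) implies $T_{j,s}^*T_{j,s}\le\frac12e^{-\beta s}(1+|\xi_j\rangle\langle\xi_j|)$. Let $\mathbb E_j$ average over the first $j$ signs only. Iterating the inequality,
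$$\|\xi_n(\phi)\|^2\le2\sum_{j=0}^{n-1}\mathbb E\big[e^{-\beta(S_n-S_j)}|\mathbb E_j\phi|^2\big].$$
The support condition, the Cauchy–Schwarz inequality and Chernoff's bound give
$$|\mathbb E_j\phi|^2\le e^{\beta^2n/2-\beta k_*+\beta(S_n-S_j)}\,\mathbb E_j|\phi|^2.$$
So the supremum above is at most $2ne^{3x^2/2}$, and
$$H_n^{\mathrm{seq}}(\varepsilon)\ge nD-2x\sqrt n-O(\log n).$$
Letting $x\downarrow\sqrt{\log(5/\varepsilon)}$ completes the proof. ∎
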